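# One Lemma for Choice-Sequence Forms and Choice-Set Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streufert showed that every node-and-choice extensive form is isomorphic to a form whose nodes are sequences of choices. He also showed that, up to isomorphism, the choice-sequence forms with no-absentmindedness are exactly the forms whose nodes are sets of choices. This paper gives a short self-contained proof of both results, with the same explicit isomorphisms, for preforms as well as forms.

The proof treats a sequence as a set of dated choices. Both constructions then replace a node by the set of labels on its path, and one lemma gives a condition under which that set determines the node. Dated choices always meet the condition. Undated choices meet it under no-absentmindedness.

*Keywords:* extensive form, isomorphic enclosure, absentmindedness. *JEL Classification:* C73. *AMS Classification:* 91A70.

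## 1. Introduction

### 1.1. Three styles

A node of an extensive form can be written in at least three ways. [1] It can be an abstract point of a tree, as in Kuhn 1953. [2] It can be the sequence of choices leading to it, as in Osborne and Rubinstein 1994. [3] It can be the set of those choices, as in Streufert 2019a (henceforth "SE").

Streufert 2019b (henceforth "SF") represents these styles by a category **NCF** and two full subcategories, **CsqF** and **CsetF**. Its main result has two halves.

[i] Each **NCF** form is isomorphic to a **CsqF** form, and conversely (SF Theorem 3.2 and Corollary 3.3).

[ii] Each **CsqF** form with no-absentmindedness is isomorphic to a **CsetF** form, and conversely (SF Theorem 4.2 and Corollary 4.3).

This paper proves both halves from the definitions. As in SF, each node has finitely many predecessors, and distinct information sets have distinct choices. The horizon may be infinite, and the sets of nodes, choices, and players may have any cardinality.

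### 1.2. Earlier work

Non-categorical versions of [i] and [ii] are due, respectively, to Kline and Luckraz 2016, Theorems 1 and 2, and to SE Theorems 3.1 and 3.2. Earlier, von Stengel 1996 treated a player's sequence of choices as a set in games with perfect recall. SF supplies the isomorphisms, building on the category of preforms in Streufert 2018 (henceforth "SP").

Later, Streufert 2020, Section 4, extends [i] and [ii] to games with utilities, and Streufert 2021 obtains a choice-set result in a different category of games. The 2026 revision of the latter omits the results on subcategories. SF is the closest predecessor of this paper, and it is the only one whose proof I compare step by step with mine.

### 1.3. The argument

Consider the node reached by the choices $a$, $b$, $a$. As a set of ordered pairs, its choice sequence is $\{(1,a),(2,b),(3,a)\}$. Its choice set is $\{a,b\}$. Each is the set of labels on the path to the node, and the only difference is whether the labels carry dates.

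Lemma 2.2 concerns an arbitrary labeling of edges. It assumes that, among all the edges which start on any one path, no label is used twice. It concludes that inclusion between label sets is the same as precedence between nodes. Half [i] is the case of dated choices, and the forward direction of [ii] is the case of undated choices.

Several ingredients are not mine. The two node maps, and the convention that a sequence is a set of pairs, are in SF. Lemma 2.1 is routine transport of structure (compare SF Lemmas A.13–A.15). Proposition 4.1 uses the argument of SF Proposition 4.1(g). The induction in Lemma 2.2 is related to the familiar proof that a strategy profile generates only one play, and to a first-disagreement argument within SF Lemma B.4. What I believe to be new is the reduction of both halves to that one lemma.

### 1.4. What is saved

SF is deliberately explicit, so page counts would overstate the gain. The gain is that three parts of its argument are no longer needed.

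First, SF Lemma B.2 constructs an inverse of the sequence map and computes both composites. Here no formula for the inverse is needed.

Second, SF Lemma B.4 proves injectivity of the set map separately, within an equivalence among five conditions. It relies on the description of initial segments in SF Proposition 3.1, splits into cases according to whether one sequence extends the other, and constructs an auxiliary node with a repeated choice. Here Lemma 2.2 replaces both B.2 and B.4, and it has no cases and no auxiliary nodes. It also takes any form with no-absentmindedness directly to a choice-set form.

Third, SF invokes general results on isomorphisms and invariance (SF Theorem 2.4 and Proposition 2.8, and SP Theorem 3.7). Here only nodes are renamed, so the inverse morphism is at hand and none of these is used.

### 1.5. Organization

Section 2 gives the definitions and two lemmas. Section 3 proves [i], and Section 4 proves [ii]. Section 5 adds remarks on which the proofs do not depend.

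## 2. Node-and-Choice Forms

### 2.1. Objects

The definitions are those of SF, lightly rearranged. A *preform* $\Pi=(T,C,\otimes)$ consists of a set $T$ of *nodes*, a set $C$ of *choices*, and an operator $\otimes$, subject to three axioms. The first is

[P1] $\otimes$ is a bijection from a subset of $T\times C$ onto $T\setminus\{t^o\}$, for some $t^o\in T$.

The node $t^o$ is the *root*, and each triple $(t,c,t\otimes c)$ is an *edge*. Write $(p,q)=\otimes^{-1}$, so that $s=p(s)\otimes q(s)$ for each $s\neq t^o$. A choice $c$ is *feasible* at $t$ iff $t\otimes c$ is defined. The set $F^{-1}(c)$ of nodes at which $c$ is feasible is an *information set*. The other two axioms are

[P2] $T\neq\{t^o\}$, and for each $t\in T$ there is $m\geq0$ with $p^m(t)=t^o$, and

[P3] the sets $F^{-1}(c)$, for $c\in C$, are nonempty, and any two are equal or disjoint.

Since $p$ is undefined at $t^o$, the $m$ in [P2] is unique. It is the *stage* $k(t)$. The *path to* $t$ is the list
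$$t^o=p^{k(t)}(t),\ \dots,\ p(t),\ t,$$
whose nodes have stages $0,1,\dots,k(t)$. Write $s\preccurlyeq t$ iff $s$ is on this path, and $s\prec t$ iff in addition $s\neq t$. Nodes $s$ and $t$ are *comparable* iff $s\preccurlyeq t$ or $t\preccurlyeq s$. If $s\preccurlyeq t$, the path to $s$ is an initial part of the path to $t$. Hence $\preccurlyeq$ is a partial order, any two nodes on one path are comparable, and comparable nodes of equal stage are equal.

A preform has *no-absentmindedness* iff no information set contains nodes $t$ and $u$ with $t\prec u$ (Piccione and Rubinstein 1997).

A *form* $\Phi=(I,T,(C_i)_{i\in I},\otimes)$ adds a set $I$ of *players*. It must satisfy

[F1] $(T,C,\otimes)$ is a preform, where $C=\bigcup_{i\in I}C_i$,

[F2] the sets $C_i$ are pairwise disjoint, and

[F3] for each node, some $C_i$ contains all the choices feasible there.

A form is said to have a property of preforms when its preform has it.

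### 2.2. Morphisms

A *preform morphism* $[\Pi,\Pi',\tau,\delta]$ is given by functions $\tau:T\to T'$ and $\delta:C\to C'$ which take each edge $(t,c,s)$ of $\Pi$ to an edge $(\tau(t),\delta(c),\tau(s))$ of $\Pi'$. A *form morphism* $[\Phi,\Phi',\iota,\tau,\delta]$ adds to a morphism of the preforms a function $\iota:I\to I'$ with $\delta(C_i)\subseteq C'_{\iota(i)}$ for all $i$. With componentwise identities and composition, preforms make up the category **NCP** and forms make up the category **NCF**.

For full subcategories $\mathbf A$ and $\mathbf B$ of either category, $\mathbf A\to\mathbf B$ means that each object of $\mathbf A$ has an isomorph in $\mathbf B$. SF calls this an *isomorphic enclosure*. Write $\mathbf A\leftrightarrow\mathbf B$ when there are enclosures both ways. The subscript $\tilde{\mathbf a}$ restricts a category to its objects with no-absentmindedness.

Every isomorphism below is a renaming of nodes. Let $\tau$ be an injective function on $T$, regarded as a bijection onto $\tau(T)$. Define the surjective function $\otimes^\tau$ by
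$$\tau(t)\otimes^\tau c=\tau(t\otimes c),$$
where the left side is defined exactly when the right side is. Put
$$\Pi^\tau=(\tau(T),C,\otimes^\tau)\quad\text{and}\quad\Phi^\tau=(I,\tau(T),(C_i)_{i\in I},\otimes^\tau).$$

**Lemma 2.1.** *Let $\Pi$ be a preform, and let $\tau$ be injective on its nodes.*

*(a) $\Pi^\tau$ is a preform and $[\Pi,\Pi^\tau,\tau,\mathrm{id}_C]$ is an isomorphism. If $\Pi$ has no-absentmindedness, so does $\Pi^\tau$.*

*(b) If $\Phi$ is a form with preform $\Pi$, then $\Phi^\tau$ is a form and $[\Phi,\Phi^\tau,\mathrm{id}_I,\tau,\mathrm{id}_C]$ is an isomorphism.*

*Proof.* The operator $\otimes^\tau$ is the composite of the bijections
$$(\tau(t),c)\mapsto(t,c)\mapsto t\otimes c\mapsto\tau(t\otimes c).$$
So [P1] holds with root $\tau(t^o)$. The new predecessor of $\tau(s)$ is $\tau(p(s))$, so the new paths are the images of the old ones. This gives [P2]. A choice is feasible at $\tau(t)$ iff it is feasible at $t$, so the new information sets are the images of the old ones. This gives [P3] and, for forms, [F3]. Axiom [F2] does not involve nodes.

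No-absentmindedness carries over because it refers only to paths and information sets. Finally, both $\tau$ and $\tau^{-1}$ take edges to edges, so together with the identities on choices and players they define mutually inverse morphisms. $\square$

### 2.3. Labels and records

A *labeling* of a preform is any function $\lambda$ on $T\setminus\{t^o\}$. Think of $\lambda(s)$ as written on the edge from $p(s)$ to $s$. The *record* of a node $t$ is the finite set
$$\Lambda(t)=\{\,\lambda(s)\mid t^o\prec s\preccurlyeq t\,\}.$$
The path to $t\otimes c$ is the path to $t$ followed by $t\otimes c$. Therefore
$$\Lambda(t^o)=\{\}\quad\text{and}\quad\Lambda(t\otimes c)=\Lambda(t)\cup\{\lambda(t\otimes c)\}.\tag{1}$$

**Lemma 2.2.** *Suppose that, for all non-root nodes $s$ and $s'$,*

[L] *if $\lambda(s)=\lambda(s')$, and $p(s)$ and $p(s')$ are comparable, then $s=s'$.*

*Then, for all nodes $t$ and $u$, $\Lambda(t)\subseteq\Lambda(u)$ iff $t\preccurlyeq u$. In particular, $\Lambda$ is injective.*

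*Proof.* If $t\preccurlyeq u$, then $\Lambda(t)\subseteq\Lambda(u)$ by transitivity. Conversely, assume $\Lambda(t)\subseteq\Lambda(u)$. I show by induction along the path to $t$ that each of its nodes $s$ satisfies $s\preccurlyeq u$. The root does. So suppose $t^o\prec s\preccurlyeq t$ and $p(s)\preccurlyeq u$. Since $\lambda(s)\in\Lambda(u)$, there is $s'$ with $t^o\prec s'\preccurlyeq u$ and $\lambda(s')=\lambda(s)$. Both $p(s)$ and $p(s')$ are on the path to $u$, so they are comparable. Thus [L] gives $s=s'\preccurlyeq u$. $\square$

## 3. Choice-Sequence Forms

### 3.1. Objects

As in SF, the sequence $(c_1,\dots,c_m)$ is the set $\{(1,c_1),\dots,(m,c_m)\}$, and the empty sequence is $\{\}$. For a sequence $t$ of length $m$, appending $c$ gives $t\oplus(c)=t\cup\{(m+1,c)\}$. The *range* $R(t)$ is the set of terms of $t$.

A *choice-sequence* preform is a preform in which

[Csq1] every node is a finite sequence, and $\{\}$ is a node, and

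[Csq2] $t\otimes c=t\oplus(c)$ whenever $c$ is feasible at $t$.

These preforms, and the forms built on them, are the objects of the full subcategories **CsqP** and **CsqF**.

### 3.2. Isomorphic enclosure

**Theorem 3.1** (SF Theorem 3.2). *Let $\Pi$ be any preform, and put*
$$\bar\tau(t)=\big(q(p^{k(t)-\ell}(t))\big)_{\ell=1}^{k(t)}.$$

*(a) $\bar\tau$ is injective, $\Pi^{\bar\tau}$ is a choice-sequence preform, and $[\Pi,\Pi^{\bar\tau},\bar\tau,\mathrm{id}_C]$ is an isomorphism. Thus $\mathbf{NCP}\to\mathbf{CsqP}$.*

*(b) If $\Phi$ is a form with preform $\Pi$, then $\Phi^{\bar\tau}$ is a choice-sequence form and $[\Phi,\Phi^{\bar\tau},\mathrm{id}_I,\bar\tau,\mathrm{id}_C]$ is an isomorphism. Thus $\mathbf{NCF}\to\mathbf{CsqF}$.*

*Proof.* Use the labeling $\lambda(s)=(k(s),q(s))$. The stage-$\ell$ node on the path to $t$ is $p^{k(t)-\ell}(t)$, so the record of $t$ is exactly $\bar\tau(t)$.

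To check [L], let $s$ and $s'$ have equal labels and comparable predecessors. The predecessors have the same stage, so they coincide. Hence $s=p(s)\otimes q(s)=p(s')\otimes q(s')=s'$.

Thus $\bar\tau$ is injective by Lemma 2.2, and Lemma 2.1 provides the isomorphisms. Equation (1) reads $\bar\tau(t^o)=\{\}$ and $\bar\tau(t\otimes c)=\bar\tau(t)\oplus(c)$, which gives [Csq1] and [Csq2]. $\square$

**Corollary 3.2** (SF Corollaries 3.3 and 3.7).

*(a) $\mathbf{NCP}\leftrightarrow\mathbf{CsqP}$ and $\mathbf{NCP}_{\tilde{\mathbf a}}\leftrightarrow\mathbf{CsqP}_{\tilde{\mathbf a}}$.*

*(b) $\mathbf{NCF}\leftrightarrow\mathbf{CsqF}$ and $\mathbf{NCF}_{\tilde{\mathbf a}}\leftrightarrow\mathbf{CsqF}_{\tilde{\mathbf a}}$.*

*Proof.* The forward enclosures follow from Theorem 3.1, since renaming preserves no-absentmindedness by Lemma 2.1(a). The reverse enclosures are inclusions. $\square$

## 4. Choice-Set Forms

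### 4.1. Objects

A *choice-set* preform is a preform in which

[Cset1] every node is a finite set, and $\{\}$ is a node, and

[Cset2] $t\otimes c=t\cup\{c\}$ whenever $c$ is feasible at $t$.

These preforms, and the forms built on them, are the objects of the full subcategories **CsetP** and **CsetF**.

**Proposition 4.1** (SF Proposition 4.1(g)). *A choice-set preform has no-absentmindedness.*

*Proof.* Suppose an information set contains $t$ and $u$ with $t\prec u$. Let $t\otimes c$ be the node after $t$ on the path to $u$. By [Cset2], each node of a path is a subset of the next, so $c\in t\otimes c\subseteq u$. By [P3], the information set containing $t$ is $F^{-1}(c)$, so $c$ is feasible at $u$. Then $u\otimes c=u\cup\{c\}=u$. This is impossible because $u\otimes c$ has stage $k(u)+1$. $\square$

### 4.2. Isomorphic enclosure

In any preform, let $\rho(t)=\{\,q(s)\mid t^o\prec s\preccurlyeq t\,\}$ be the record of $t$ under the labeling $\lambda=q$. Equation (1) becomes
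$$\rho(t^o)=\{\}\quad\text{and}\quad\rho(t\otimes c)=\rho(t)\cup\{c\}.\tag{2}$$
By induction on the stage, $\rho$ is the only function on $T$ satisfying (2).

SF Theorem 4.2 is the case of the next theorem in which $\Pi$ is a choice-sequence preform. Part (c) shows that the isomorphisms are the same as those in SF.

**Theorem 4.2.** *Let $\Pi$ be a preform with no-absentmindedness.*

*(a) $\rho$ is injective, $\Pi^\rho$ is a choice-set preform, and $[\Pi,\Pi^\rho,\rho,\mathrm{id}_C]$ is an isomorphism. Thus $\mathbf{NCP}_{\tilde{\mathbf a}}\to\mathbf{CsetP}$.*

*(b) If $\Phi$ is a form with preform $\Pi$, then $\Phi^\rho$ is a choice-set form and $[\Phi,\Phi^\rho,\mathrm{id}_I,\rho,\mathrm{id}_C]$ is an isomorphism. Thus $\mathbf{NCF}_{\tilde{\mathbf a}}\to\mathbf{CsetF}$.*

*(c) If $\Pi$ is a choice-sequence preform, then $\rho=R|_T$.*

*Proof.* *(a) and (b).* To check [L], let $q(s)=q(s')=c$, with $p(s)$ and $p(s')$ comparable. Both predecessors are in the information set $F^{-1}(c)$, so they coincide by no-absentmindedness. Hence $s=p(s)\otimes c=p(s')\otimes c=s'$.

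Thus $\rho$ is injective by Lemma 2.2, and Lemma 2.1 provides the isomorphisms. Records are finite sets, so (2) gives [Cset1] and [Cset2].

*(c).* The node $\{\}$ is not of the form $t\oplus(c)$, so it is the root. Since $R(\{\})=\{\}$ and $R(t\oplus(c))=R(t)\cup\{c\}$, the function $R|_T$ satisfies (2). $\square$

**Corollary 4.3** (SF Corollary 4.3). *(a) $\mathbf{CsqP}_{\tilde{\mathbf a}}\leftrightarrow\mathbf{CsetP}$. (b) $\mathbf{CsqF}_{\tilde{\mathbf a}}\leftrightarrow\mathbf{CsetF}$.*

*Proof.* Theorem 4.2 gives the forward enclosures. Conversely, a choice-set preform or form has no-absentmindedness by Proposition 4.1. So by Corollary 3.2 it has a choice-sequence isomorph with no-absentmindedness. $\square$

## 5. Further Remarks

### 5.1. Two further consequences

[1] In a choice-set preform, $t\preccurlyeq u$ iff $t\subseteq u$. This is SF Proposition 4.1(k), which has an induction of its own there. To obtain it here, note that $\{\}$ is the root because $t\cup\{c\}$ is never empty. So the identity on $T$ satisfies (2) and equals $\rho$. By Proposition 4.1 and the proof of Theorem 4.2, the labeling $q$ satisfies [L]. The assertion is now Lemma 2.2.

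[2] A preform has *perfect-information*, marked by the subscript $\mathbf p$, iff its information sets are singletons. This property implies no-absentmindedness, and renaming nodes preserves it. Hence Theorems 3.1 and 4.2 give
$$\mathbf{NCF_p}\leftrightarrow\mathbf{CsqF_p}\leftrightarrow\mathbf{CsetF_p},$$
and likewise for preforms. This is SF Corollary 4.5.

### 5.2. The condition on labels

The hypothesis of Lemma 2.2 cannot be weakened if inclusion between records is to agree with precedence.

**Proposition 5.1.** *Suppose a labeling of a preform is such that $\Lambda(t)\subseteq\Lambda(u)$ always implies $t\preccurlyeq u$. Then it satisfies* [L].

*Proof.* Let $\lambda(s)=\lambda(s')$ and, without loss of generality, $p(s)\preccurlyeq p(s')$. Then (1) gives $\Lambda(s)\subseteq\Lambda(s')$, so $s\preccurlyeq s'$. If $s\neq s'$, then $s\preccurlyeq p(s')$, so $\lambda(s')=\lambda(s)\in\Lambda(p(s'))$. By (1) again, $\Lambda(s')=\Lambda(p(s'))$. This implies $s'\preccurlyeq p(s')$, which is impossible. $\square$
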